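# Every Finite Lattice Is the Full Information Lattice of a Stationary Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shannon ordered stationary sources by the possibility of coding one from another, and Li and Chong related the lattices generated by finitely many information elements to lattices of subgroups. We study the lattice of *all* information elements that can be obtained from one source by measurable stationary codes, known in ergodic theory as the lattice of factors. We prove that every algebraic lattice with at most countably many compact elements, and in particular every finite lattice, is isomorphic to this lattice for some mixing binary source. The source has entropy rate zero, which is unavoidable when the lattice is countable. The proof first realizes the lattice by an amenable group acting on a tree-indexed Markov chain. It then replaces the group by a single transformation and passes to a Poisson suspension.

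## I. Introduction

An information element, in the sense of Shannon [1], is what remains of a source when reversible encodings are disregarded. Li and Chong [2] identified information elements with $\sigma$-algebras. Extending work of Chan and Yeung [3], they matched the lattice generated by finitely many of them with a lattice of subgroups. Such a lattice records what can be built from the chosen elements by joins and meets. It does not record what else can be computed from them.

### A. The Information Contained in a Source

Two independent fair bits generate a lattice with four elements, and their sum modulo two is not among them. On a finite sample space, adding all the missing elements always gives a partition lattice. Shannon's setting, however, was that of stationary processes, where a code must apply the same rule at every time.

**Definition 1.** A *source* is a stationary process $\xi=(\xi_t)_{t\in\mathbb Z}$ over a finite alphabet. A process $\eta$ is *coded from* $\xi$ if $\eta_t=\varphi((\xi_{t+k})_{k\in\mathbb Z})$ almost surely, for a measurable function $\varphi$ with finite range. Two processes are *equivalent* if each is coded from the other. The equivalence classes of processes coded from $\xi$ are the *information elements of $\xi$*.

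Shannon used finite-state codes. We allow all measurable codes, in keeping with the identification of information with $\sigma$-algebras.

The requirement of stationarity changes the picture. An ergodic source of period $n$ has one information element for each divisor of $n$. A nonconstant memoryless source has a continuum of them. Some aperiodic sources have only two, the trivial element and the source itself.

### B. Shannon's Question of Generality

Shannon observed that information lattices are at least as general as finite partition lattices. By the theorem of Pudlák and Tůma [4], every finite lattice therefore occurs as a *sublattice*. We ask which lattices can be the *entire* information content of a source.

We show that every finite lattice can. So can every algebraic lattice with countably many compact elements, and the source can be taken binary and mixing (Theorem 2). To our knowledge this was not known even for finite lattices and without the mixing requirement. The difficulty is that a source admits uncountably many codes, and each of them must be shown to produce an element on the prescribed list.

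### C. Organization

Section II fixes terminology and reviews earlier work. Section III realizes a lattice by an amenable group acting on a space of infinite measure. Section IV realizes it by a single source. Section V draws consequences, and Section VI discusses the scope of the results. The longer proofs are in the appendices.

## II. Full Information Lattices

### A. Invariant $\sigma$-Algebras

Measure spaces are standard and $\sigma$-finite, and $\sigma$-algebras are taken modulo null sets. We call a sub-$\sigma$-algebra *$\sigma$-finite* if the restriction of the measure to it is $\sigma$-finite.

**Definition 2.** A *factor* of an invertible probability-preserving transformation is a sub-$\sigma$-algebra invariant under the transformation and its inverse. The *full information lattice* of a source is the lattice of all factors of its shift, ordered by inclusion.

Krieger's theorem [5] says that an ergodic transformation of finite entropy has a finite generating partition, which can be taken to have two sets if the entropy is less than $\log 2$. Hence the factors of an ergodic source are exactly its information elements. The join is joint information and the meet is common information.

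We also need sections of $\sigma$-algebras. If $\mathcal H$ is a sub-$\sigma$-algebra on a product $Y\times W$, choose a function $\Phi:Y\times W\to[0,1]$ that generates it, and put $\mathcal H^w=\sigma(\Phi(\cdot,w))$. Another choice of $\Phi$ changes $\mathcal H^w$ only for a null set of $w$.

### B. Algebraic Lattices

An element $c$ of a complete lattice is *compact* if $c\le\bigvee E$ implies $c\le\bigvee E'$ for some finite $E'\subseteq E$. The lattice is *algebraic* if every element is a join of compact elements. Every finite lattice is algebraic.

From now on, $L$ is an algebraic lattice with more than one element and at most countably many compact elements. We write $C$ for the set of its nonzero compact elements. The map $a\mapsto\{c\in C:c\le a\}$ identifies $L$ with the family of subsets of $C$ that are closed downward and under binary joins.

### C. Previously Studied Lattices of Factors

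Mixing transformations with exactly two factors come from the work of Ornstein [6] and Rudolph [7]. The factors of simple systems are described by compact groups of symmetries [8], [9], and there are related descriptions for certain Gaussian systems [10]. Parreau and Roy [11] constructed Poisson suspensions with exactly two factors. Janvresse, Roy and de la Rue [12] determined the self-joinings of a class of Poisson suspensions. These works compute factors of particular systems, whereas here the lattice is prescribed.

Prescribed lattices have been realized in other subjects: by congruences of algebras [13], intervals of subgroups [14], Turing degrees [15], II$_1$ factors [16] and models of arithmetic [17]. We use none of these theorems, nor that of [4].

Several of our tools are borrowed.

- The base transformation in Section IV is a variant of the Hajian–Kakutani example [18], and we treat its factors by a joining argument in the spirit of [19].
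- Passing from a group to one transformation by a cocycle is an established method [20], [21].
- Separating tensor powers by averages of powers of a transformation is a device used by Ryzhikov [22].
- Step 1 of Appendix D follows Parreau and Roy [11].

## III. Realization by an Amenable Group

We build a Markov chain whose transition probabilities encode the joins of $L$, and run it along a tree in which each vertex has infinitely many children. An observer who can classify the children of a vertex can count the classes and so learn transition probabilities. These will reveal information about the parent.

### A. An Alphabet That Encodes the Joins

Choose disjoint nonempty finite sets $J_1,J_2,\dots$ with union $J$, and a *type* map $t:J\to C$. We require that a type occurring in $J_n$ occurs there at least twice, and that every type occurs in all but finitely many $J_n$.

Let $A$ be the countable set of finitely supported vectors in $\{0,1\}^J$, which we call *letters*. For $s\in A$ and $a\in L$, let $s^a$ be the restriction of $s$ to the coordinates of type at most $a$.

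**Proposition 1.** There are a measure $\mu$ on $A$ with positive finite point masses, a stochastic matrix $K$ on $A$, and sets $\tau(B)\subseteq C$ for $B\subseteq A$, with the following properties.

- **(K1)** $\mu(A)=\infty$, but for $a\neq0$ each level set of $s\mapsto s^a$ has finite mass.
- **(K2)** $K$ has positive entries, preserves $\mu$, and is recurrent.
- **(K3)** For each $a\in L$, the law of $u^a$ when $u\sim K(s,\cdot)$ depends only on $s^a$. We denote the resulting matrix by $K^a$.
- **(K4)** For each $c\in C$ there is a Borel function $\Delta_c$ on $[0,1]$ such that, for all $s$ and $B$, the value $\Delta_c(K(s,B))$ is $s^c$ if $c\in\tau(B)$ and is a special symbol $*$ otherwise.
- **(K5)** If $c\notin\tau(B)$, then $B$ is invariant under flipping any coordinate of type $c$.
- **(K6)** If $B\ne\emptyset$ and both $s^c$ and $s^{c'}$ are constant on $B$, where $c,c'\in C$, then $\tau(B)$ contains every $d\in C$ with $d\le c\vee c'$.

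The proof is in Appendix A. Property (K3) keeps the elements of $L$ apart, while (K4) and (K6) will produce their joins.

### B. A Markov Chain on a Tree

Let $\mathbb T$ be the tree whose vertices at level $n\in\mathbb Z$ are the sequences $(i_k)_{k\le n}$ of nonnegative integers with finitely many nonzero terms. The parent $v^-$ of $v$ is obtained by deleting the last term. The *ray* of $v$ consists of $v$ and its ancestors. We write $o_n$ for the zero sequence at level $n$.

For siblings $v,v'$, the *swap* $(v\,v')$ exchanges the prefixes $v$ and $v'$, and hence the two subtrees. Finitely many swaps act faithfully on a finite subtree, so the group $G_0$ generated by all swaps is locally finite. Let $G$ be generated by $G_0$ and the shift of levels. Then $G/G_0\cong\mathbb Z$, so $G$ is a countably infinite amenable group. It is transitive on $\mathbb T$.

Put $Y=A^{\mathbb T}$. Let $\nu$ be the measure under which each $y_v$ has distribution $\mu$ and, given all letters down to some level, the letters at the next level are independent with laws $K(y_{v^-},\cdot)$. It is infinite, $\sigma$-finite and $G$-invariant. Define
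$$\mathcal F_a=\sigma(y_v^a:v\in\mathbb T),\qquad \mathcal B_n=\sigma(y_v:\ v\text{ has level at most }n).$$
Each $\mathcal F_a$ is $G$-invariant. It is trivial for $a=0$, and $\sigma$-finite for $a\ne0$ by (K1).

**Proposition 2.** The action of $G$ on $Y$ is ergodic, and for every $a\in L$:

1. if $c\in C$ and $c\not\le a$, then $\{y_v^c=0\}\notin\mathcal F_a$;
2. $\bigcap_k(\mathcal B_k\vee\mathcal F_a)=\mathcal F_a$.

This is also proved in Appendix A. By the first assertion, $\mathcal F_a\subseteq\mathcal F_b$ if and only if $a\le b$.

### C. Special Realization Theorem

The $\mathcal F_a$ are the only $G$-invariant $\sigma$-algebras on $Y$. We need this with a parameter.

**Theorem 1 (Special Realization Theorem).** Let $W$ be a standard $\sigma$-finite measure space. Let $\mathcal H$ be a sub-$\sigma$-algebra on $Y\times W$ that is invariant under $G$ acting on the first coordinate. Then there is a map $b:W\to L$, with each set $E_c=\{w:c\le b(w)\}$ measurable, such that:

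1. for all $c\in C$ and $v\in\mathbb T$, the variable equal to $y_v^c$ on $Y\times E_c$ and to $*$ elsewhere is $\mathcal H$-measurable;
2. $\mathcal H^w=\mathcal F_{b(w)}$ for almost every $w$.

The second assertion determines $b$ almost everywhere. The proof is in Appendix B.

## IV. Realization by a Single Source

### A. From the Group to One Transformation

We drive the action of $G$ by a transformation of an auxiliary space $X$. Enumerate $G=\{g_1,g_2,\dots\}$. By amenability, choose recursively finite sets $\Lambda_n\subseteq G$ of size $q_n>n$ such that
$$|s\Lambda_n\setminus\Lambda_n|\le q_n/n\quad\text{for all }s=w^{-1}g_kw,\ \ k\le n,\ \ w\in\Lambda_1\cdots\Lambda_{n-1}.\tag{1}$$
Fix bijections $\iota_n:\mathbb Z/q_n\to\Lambda_n$, and put $M_n=nq_n^{2n}$.

Cut the positions $0,1,2,\dots$ into consecutive *blocks*, where block $n$ consists of $3M_n$ *cells* of $q_n$ consecutive positions each. Let $X_0$ be the set of $2$-adic integers $\sum_je_j4^j$ with $e_j\in\{0,1\}$ and exactly one $1$ in each cell. The place of that $1$ is the *value* of the cell, an element of $\mathbb Z/q_n$. We make these values independent and uniform.

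A $2$-adic integer has at most one expansion in base $4$ with digits in $\{-1,0,1\}$, and for an ordinary integer such an expansion is finite. Thus two points of $X_0$ differ by an integer exactly when they agree in all but finitely many cells. The measure on $X_0$ therefore extends to a $\sigma$-finite measure on $X=X_0+\mathbb Z$ invariant under $x\mapsto x+1$. This map is ergodic by the zero–one law.

Call the values of the first $2M_n$ cells of block $n$ $\beta_1,\dots,\beta_{M_n},\beta'_1,\dots,\beta'_{M_n}$, and call the remaining cells *idle*. Define
$$\ell_n(x)=\iota_n\Big(\sum_{l:\,\beta'_l=0}\beta_l\Big),\qquad w_n(x)=\ell_1(x)\cdots\ell_n(x).$$
If $x,x'\in X_0$ agree after block $n$, put $\alpha(x',x)=w_n(x')w_n(x)^{-1}$. This does not depend on $n$, and $\alpha(x'',x')\alpha(x',x)=\alpha(x'',x)$. Extend $\alpha$ to $X$ by measurably assigning to each point outside $X_0$ a point of $X_0$ in its orbit.

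Let $Z=X\times Y$, with product measure $m$, and let
$$S(x,y)=(x+1,\ \alpha(x+1,x)\,y).$$
Write $\mathcal X$ for the $\sigma$-algebra of the first coordinate. Write $U_r$ for the unitary operator of $S\times\dots\times S$ on $L^2(Z^r)$, with $U_0$ the identity on $\mathbb C$.

**Proposition 3.** The transformation $S$ has the following properties.

- **(S1)** $U_1^k\to0$ weakly as $|k|\to\infty$.
- **(S2)** For $r\neq r'$, no nonzero bounded operator intertwines $U_r$ and $U_{r'}$.
- **(S3)** A bounded operator on $L^2(Z^r)$ that commutes with $U_r$ and with multiplication by $L^\infty(X^r)$ also commutes with the action of $G^r$ on $Y^r$.
- **(S4)** $S$ is ergodic, and every $S$-invariant $\sigma$-finite sub-$\sigma$-algebra contains $\mathcal X$.

The proof is in Appendix C.

### B. From Infinite Measure to Probability

Let $\Omega$ be the probability space of the Poisson point process on $Z$ with intensity $m$, and let $N(D)$ be the number of points in $D$. Moving every point by $S$ gives a probability-preserving map $S_*$, the *Poisson suspension*. For a $\sigma$-finite $\mathcal C$, let $\mathcal C_*$ be generated by the variables $N(D)$ with $D\in\mathcal C$ and $m(D)<\infty$. Define factors of $S_*$ by
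$$\mathcal G_0=\{\emptyset,\Omega\},\qquad \mathcal G_a=(\mathcal X\otimes\mathcal F_a)_*\quad(a\neq0).$$

The infinite mass of $\nu$ is essential here. All the $\sigma$-algebras $\mathcal X\otimes\mathcal F_a$ share the auxiliary coordinate $x$. But the $\mathcal X$-measurable sets in $Z$ have measure zero or infinity, so counting points in them gives no information.

### C. General Realization Theorem

**Theorem 2 (General Realization Theorem).** Let $L$ be an algebraic lattice with at most countably many compact elements. There is a mixing binary source of entropy rate zero whose full information lattice is isomorphic to $L$.

For the one-element lattice, take a constant source. Otherwise we show in Appendix D that $a\mapsto\mathcal G_a$ is an isomorphism from $L$ onto the lattice of all factors of $S_*$, and that $S_*$ is the shift of a source with the stated properties.

## V. Consequences for Common and Joint Information

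### A. Finite Lattices

**Corollary 1.** Every finite lattice is the lattice of all factors of a mixing probability-preserving transformation. In particular, for every $n\ge1$ there is a mixing binary source with exactly $n$ information elements.

Thus no property of finite lattices, such as modularity or the existence of complements, is forced by being the entire information content of a source.

Gács and Körner [23] showed that dependent sources need not have common information. In our construction any two nonzero elements are dependent, even when their meet is zero (Appendix D, Step 5).

### B. Comparison with the Finite Group Model

For a group acting on a finite sample space, the invariant partitions form the congruence lattice of a finite algebra. An interval in the subgroup lattice of a finite group is a lattice of this kind. A recent preprint [24] proves that some finite lattice is not the congruence lattice of any finite algebra.

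Granting that result, the dual of such a lattice is not the lattice of invariant information elements for any group acting on any finite sample space. By Corollary 1, it is the full information lattice of a source. So finite groups, which suffice for the generated lattices of [2], do not suffice for full ones. Our proofs do not use [24].

## VI. Discussion

Theorem 2 prescribes the order of the information elements and not their entropy rates, which all vanish. For countable $L$ this is necessary. By Sinai's theorem [25], an ergodic source of positive entropy has as a factor an infinite product of nontrivial Bernoulli shifts, and hence has uncountably many factors.

We have not characterized all lattices of factors. Algebraicity enters because each coordinate of a letter has a compact type, so that an element of $L$ is determined by the compact elements below it. Which non-algebraic complete lattices occur is left open.

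## Appendix A: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** On $\{0,1\}^{J_n}$, let $\mu_n$ give weight $1$ to each of the two constant vectors. Give the other vectors positive rational weights of total at most $2^{-n}$. Put $\mu(s)=\prod_n\mu_n(s|_{J_n})$. The total mass is infinite.

If $a\ne0$, fixing $s^a$ excludes the all-ones vector on $J_n$ for all large $n$. The level set then has mass at most a constant times $\prod_n(1+2^{-n})$. This proves (K1).

*Finite stages.* Let $A_n$ be the set of letters supported in $J_{\le n}=J_1\cup\dots\cup J_n$, and let $\pi_n$ be $\mu$ normalized on $A_n$. For nonempty $D\subseteq J_{\le n}$, put
$$\chi_D(u)=(-1)^{\sum_{i\in D}u_i},\qquad t(D)=\bigvee_{i\in D}t(i).$$
Choose real numbers $\zeta_{D,e}$, indexed by $D$ and by the values $e$ of $u^{t(D)}$ on $A_n$, which together with $1$ are linearly independent over $\mathbb Q$. For $s,u\in A_n$, define
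$$k_D(s)=\zeta_{D,s^{t(D)}}-\sum_{u'\in A_n}\pi_n(u')\,\zeta_{D,u'^{\,t(D)}},\qquad K_n(s,u)=\pi_n(u)+\sum_Dk_D(s)\chi_D(u).$$
Take the $\zeta_{D,e}$ so small that all entries are positive. Then $K_n$ is stochastic and preserves $\pi_n$.

If $h(u)$ depends only on $u^a$, then $\sum_uh(u)\chi_D(u)=0$ unless $t(D)\le a$. Hence $K_nh$ depends only on $s^a$.

For $B\subseteq A_n$, put $\widehat B(D)=\sum_{u\in B}\chi_D(u)$. The number $K_n(s,B)$ is a rational combination of $1$ and the $\zeta_{D,e}$, in which the coefficient of $\zeta_{D,e}$ is
$$\widehat B(D)\,\big(\mathbf 1\{s^{t(D)}=e\}-\pi_n\{u:u^{t(D)}=e\}\big).$$
For each $D$ there are at least four values of $e$. If $\widehat B(D)\neq0$, then $e=s^{t(D)}$ is the only one whose coefficient differs in sign from the rest. Therefore
$$K_n(s,B)\text{ determines the sets }D\text{ with }\widehat B(D)\ne0,\text{ and }s^{t(D)}\text{ for each of them.}\tag{2}$$

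*Mixing the stages.* Extend $K_n$ to $A$ by leaving the coordinates outside $J_{\le n}$ unchanged. The numbers $K_n(s,B)$, for $s\in A$ and $B\subseteq A$, lie in a finite set $V_n\subseteq[0,1]$. Let $\gamma_n$ be the least gap in $V_n$, and let $\kappa_n$ be the least entry of $K_n$ on $A_n$.

Choose recursively positive $p_n$ with sum $1$ whose tails $\varepsilon_n=\sum_{k>n}p_k$ satisfy
$$\varepsilon_n<p_n\gamma_n,\qquad \varepsilon_n\le p_n\kappa_n/n.$$
Put $K=\sum_np_nK_n$. It has positive entries, preserves $\mu$, and satisfies (K3).

Started at $0$, the chain stays in $A_n$ as long as it uses only $K_1,\dots,K_n$. Its expected number of returns to $0$ is therefore at least $\sum_{l\ge0}(1-\varepsilon_n)^lp_n\kappa_n\ge n$, for every $n$. This proves (K2).

Let $\tau(B)$ consist of those $c\in C$ such that, for infinitely many $n$, some nonempty $D\subseteq J_{\le n}$ has $c\le t(D)$ and $\widehat{B\cap A_n}(D)\neq0$.

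Since $\varepsilon_n<p_n\gamma_n$, the map $(v_n)\mapsto\sum p_nv_n$ is a homeomorphism from $\prod V_n$ onto its image. So $K(s,B)$ determines every $K_n(s,B)$. For large $n$ we have $s\in A_n$ and $K_n(s,B)=K_n(s,B\cap A_n)$. By (2), this sequence determines $\tau(B)$, and also $s^c$ for $c\in\tau(B)$, in a Borel way. This is (K4).

If $B$ is not invariant under flipping coordinate $i$, neither is $B\cap A_n$ for large $n$. Some $D\ni i$ then has a nonzero coefficient, which gives (K5).

For (K6), let $D$ consist of one coordinate of type $c$ and, if $c'\ne c$, one of type $c'$. Then $t(D)=c\vee c'$ and $\chi_D$ is constant on $B$. So $\widehat{B\cap A_n}(D)\ne0$ for large $n$. ∎

We use the Hewitt–Savage law [26] in the following form.

**(HS)** Suppose that, conditionally on a $\sigma$-algebra $\mathcal A$, the remaining data consist of independent pieces, grouped into infinite families of identically distributed pieces. Then every function invariant under exchanges within the families is $\mathcal A$-measurable.

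**Proof of Proposition 2.** A function invariant under all swaps is, by (HS), a function of the letters on the ray of $o_k$, for every $k$. It is thus a tail function of the reversed chain. That chain is irreducible, aperiodic and recurrent, so its tail is trivial [27]. This proves ergodicity. It also proves assertion 2 for $a=0$, since functions measurable for $\bigcap_k\mathcal B_k$ are invariant under all swaps.

Condition on the letters in a nonempty set of vertices closed under taking parents. By (K3), the other letters can be generated in two rounds. First generate all their $a$-parts, using $K^a$. Then generate the letters themselves, going down the tree with transition probabilities
$$K(s,u)/K^a(s^a,u^a),\tag{3}$$
where $u^a$ has its prescribed value.

These probabilities are positive. Thus on $\{y_v^a=0\}$, given $\mathcal F_a$ and the earlier levels, both $y_v^c=0$ and $y_v^c\neq0$ are possible when $c\not\le a$. This proves assertion 1.

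Now let $a\neq0$. Let $\lambda$ be the measure on pairs $(y,y')$ that have the same $a$-parts and are conditionally independent given $\mathcal F_a$, each with distribution $\nu$. By (3), the pair $(y_{o_k},y'_{o_k})$ is a stationary Markov chain. Its transition probabilities
$$K(s,u)K(s',u')/K^a(s^a,u^a)$$
are positive on its state space.

Almost every path visits the set of pairs with $a$-part $0$ infinitely often, and this set has finite mass. By Maharam's recurrence theorem [28, §1.1], the shift of the pair chain is conservative. Hence the pair chain is recurrent, and almost everywhere $y_{o_k}=y'_{o_k}=0$ for arbitrarily negative $k$.

Let $k$ be the largest such index with $k\le-n$, and let $\theta_n$ exchange $y$ and $y'$ on the subtree below $o_k$. By (3), $\theta_n$ preserves $\lambda$. On any fixed finite set of vertices it agrees, for large $n$, with the exchange of $y$ and $y'$. So its unitary operator converges strongly to that of the exchange.

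If $f$ is bounded and measurable for $\bigcap_k(\mathcal B_k\vee\mathcal F_a)$, then $\theta_n$ does not change $f(y)$. In the limit, $f(y)=f(y')$ for $\lambda$-almost every pair. Hence $f$ is $\mathcal F_a$-measurable. ∎

## Appendix B: Proof of Theorem 1

Write $\omega=(y,w)$. Except when we take sections, $\mathcal B_n$ is understood to include the coordinate $w$. Put $\mathcal H_n=\mathcal H\cap\mathcal B_n$, and let $\Phi_n$ be a $\mathcal B_n$-measurable generator of $\mathcal H_n$ with values in $[0,1]$. All pointwise statements hold almost everywhere.

**Step 1: Truncation.** Choose an equivalent probability measure with $\mathcal B_n$-measurable density. The swaps at levels greater than $n$ preserve it, and by (HS) their invariant $\sigma$-algebra is $\mathcal B_n$. These swaps generate an increasing union of finite groups. Averaging over those groups shows that
$$\mathbb E[f\mid\mathcal B_n]\text{ is }\mathcal H_n\text{-measurable for every bounded }\mathcal H\text{-measurable }f.\tag{4}$$
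By martingale convergence, the $\mathcal H_n$ generate $\mathcal H$.

**Step 2: A partition of the alphabet.** For siblings $v,v'$ at level $n$, write $v\approx v'$ at $\omega$ if
$$\Phi_n((v\,v')\omega)=\Phi_n(\omega).$$
This event belongs to $\mathcal H_n$ and does not depend on the choice of generator.

For $g\in G_0$, the function $\Phi_n\circ g$ is a function of $\Phi_n$. So the elements $g\in G_0$ with $\Phi_n(g\omega)=\Phi_n(\omega)$ form a group, and $\approx$ is an equivalence relation. Also, $y_v=y_{v'}$ implies $v\approx v'$.

Every letter occurs among the children of every vertex. Hence for each vertex $v$ there is a partition $\Pi_v(\omega)$ of $A$ such that two children of $v$ are equivalent exactly when their letters lie in the same part.

The invariance of $\mathcal H$ gives $\Pi_{gv}(g\omega)=\Pi_v(\omega)$ for $g\in G$. In particular, $\Pi_v$ is invariant under swaps of siblings that are both off the ray of $v$. By (HS), $\Pi_v$ is a function of $w$ and of the letters on that ray. By transitivity it is the same function for every $v$.

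**Step 3: Reading the parent.** Let $E_{v,c}$ be the event that $c\in\tau(B)$ for some part $B$ of $\Pi_v$. Let $\eta_{v,c}$ equal $y_v^c$ on $E_{v,c}$ and $*$ elsewhere.

Take a child of $v$, and let $B$ be the part containing its letter. By the law of large numbers, the frequency of its $\approx$-class among the children of $v$ is $K(y_v,B)$. This frequency is $\mathcal H$-measurable. Applying $\Delta_c$ to it, for every child, shows that $\eta_{v,c}$ is $\mathcal H$-measurable.

By Step 2, $\eta_{v,c}$ is also $\mathcal B_n$-measurable, where $n$ is the level of $v$. It is therefore a function of $\Phi_n$. Consequently, if $v\approx v'$, then
$$\eta_{v',c}(\omega)=\eta_{v,c}((v\,v')\omega)=\eta_{v,c}(\omega).$$
So on $E_{v,c}$, the map $s\mapsto s^c$ is constant on the part of $\Pi_{v^-}$ containing $y_v$. By (K6),
$$E_{v,c}\cap E_{v,c'}\subseteq E_{v^-,d}\qquad\text{for all }d\in C\text{ with }d\le c\vee c'.\tag{5}$$

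In particular $E_{v,c}\subseteq E_{v^-,c}$. For fixed $w$, these events are a set of ray sequences and its preimage under deletion of the last letter. That deletion is the shift of an irreducible recurrent chain, so it is conservative and ergodic. The set is therefore null or conull.

Thus $E_{v,c}=Y\times E_c$ for a measurable $E_c\subseteq W$ that does not depend on $v$. By (5), for almost every $w$ the set $\{c:w\in E_c\}$ is closed downward and under binary joins. It equals $\{c:c\le b(w)\}$ for a unique $b(w)\in L$. This proves assertion 1, and shows that $\mathcal F_{b(w)}\subseteq\mathcal H^w$.

**Step 4: Nothing else is known.** Write $b=b(w)$. We have seen that $s^b$ is constant on each part of $\Pi_v$. By (K5), each part is invariant under flipping any coordinate whose type is not below $b$. Since letters have finite support, $\Pi_v$ is exactly the partition by $s^b$.

Thus $\Phi_n(\cdot,w)$ is unchanged when two siblings at level $n$ with the same $b$-part are swapped. Apply (HS) conditionally on $\mathcal B_{n-1}$ and the $b$-parts at level $n$. It shows that $\Phi_n(\cdot,w)$ is measurable with respect to these data.

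For a finite set $Q$ of vertices at level $n$ and for $s\in A^Q$, the event
$$D=\{y_v^{b(w)}=s_v^{b(w)}\text{ for all }v\in Q\}$$
belongs to $\mathcal H$, by assertion 1. On $D$, the conditional expectation of $\Phi_n$ given $\mathcal B_{n-1}$ and $(y^b_v)_{v\in Q}$ equals
$$\mathbb E[\Phi_n\mathbf 1_D\mid\mathcal B_{n-1}]\,\big/\,\mathbb E[\mathbf 1_D\mid\mathcal B_{n-1}].$$
By (4), this ratio is $\mathcal H_{n-1}$-measurable. Letting $Q$ increase to the whole level gives
$$\mathcal H_n^w\subseteq\mathcal H_{n-1}^w\vee\mathcal F_b.$$

Iterating, $\mathcal H_n^w\subseteq\mathcal B_k\vee\mathcal F_b$ for every $k$. By Proposition 2, $\mathcal H_n^w\subseteq\mathcal F_b$. The $\mathcal H_n$ generate $\mathcal H$, so assertion 2 follows. ∎

## Appendix C: Proof of Proposition 3

Put $Z_0=X_0\times Y$. Its translates by powers of $S$ cover $Z$.

**Proof of (S1).** Let $k\ne0$. If $x$ and $x+k$ both lie in $X_0$, then the expansion of $k$ determines the value of $x$ in the cell containing the leading digit of $k$. So $X_0\cap(X_0-k)$ has measure at most $1/q_n$, where $n$ is the block of that cell. This tends to zero as $|k|\to\infty$.

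Hence $\langle U_1^kf,f'\rangle\to0$ for $f,f'$ supported in $Z_0$. Translates of such functions span a dense subspace.

**Proof of (S2).** For an idle cell $l$ of block $n$ with first position $j$, put $d_l=4^{j+1}-4^j$. Define
$$R_{n,r}^{\pm}=\frac1{M_n}\sum_lU_r^{\pm d_l}.$$
Let $f\in L^2(Z^r)$ be supported in $Z_0^r$ and depend on the $X_0$-coordinates through finitely many cells. Take $n$ large.

On $Z_0^r$, the function $U_r^{d_l}f$ equals $f$ times the indicator that all $r$ points have their $1$ at position $j$ in cell $l$. These indicators have mean $q_n^{-r}$. They are independent of each other and of the coordinates on which $f$ depends.

Off $Z_0^r$, the functions $U_r^{d_l}f$ have disjoint supports. Indeed, suppose $x+d_l$ and $x+d_{l'}$ lie in $X_0$ with $l\neq l'$. The expansion of $d_l-d_{l'}$ shows that $x+d_l$ has its $1$ at position $j+1$, so $x\in X_0$.

The same reasoning applies to $-d_l$. Therefore
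$$\|R^\pm_{n,r}f-q_n^{-r}f\|\le2\|f\|/\sqrt{M_n}.\tag{6}$$
The estimate persists when $f$ is composed with $S^{k_1}\times\dots\times S^{k_r}$, and these functions span a dense subspace.

Let $r<r'$ and $TU_r=U_{r'}T$ with $T$ bounded. Since $q_n^r/\sqrt{M_n}\to0$, estimate (6) gives, for $f$ and $f'$ in the dense subspaces,
$$\langle Tf,f'\rangle=\lim_n q_n^r\langle TR^+_{n,r}f,f'\rangle=\lim_nq_n^r\langle Tf,R^-_{n,r'}f'\rangle=0.$$
For $r>r'$, take adjoints.

**Proof of (S3).** We first show that a bounded function $F$ on $X^r\times G^r$ that is invariant under
$$(x_i,h_i)_{i\le r}\mapsto(x_i+1,\ \alpha(x_i+1,x_i)h_i)_{i\le r}$$
does not depend on $h=(h_i)$.

Fix $\gamma\in G^r$, and take independent points $x_1,\dots,x_r\in X_0$. In block $n$, call an index $l$ *free for $i$* if all $r$ points have the same value $\beta_l$, and $x_i$ is the only one with $\beta'_l=0$. This has probability at least $q_n^{-2r}$. So, with probability tending to one, every $i$ has a free index.

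Condition on everything except the common values $\beta_l$ at the free indices. Those values are independent and uniform. When every $i$ has a free index, the vector $(\ell_n(x_i))_i$ is therefore uniform on $\Lambda_n^r$.

By (1), we can couple two samples $x,\tilde x$ of this conditional law so that, with probability tending to one,
$$\ell_n(\tilde x_i)=w_{n-1}(x_i)^{-1}\,\gamma_i\,w_{n-1}(x_i)\,\ell_n(x_i)\quad\text{for all }i.$$
On this event $\alpha(\tilde x_i,x_i)=\gamma_i$. Moreover, $\tilde x_i-x_i$ is the same integer for all $i$. Hence $F(x,h)=F(\tilde x,\gamma h)$ with probability tending to one.

The samples have the same law and agree in the first $n-1$ blocks, so $F(\tilde x,\gamma h)-F(x,\gamma h)\to0$ in probability. Thus $F(x,h)=F(x,\gamma h)$ on $X_0^r$. Composing $F$ with different powers of the skew product in the $r$ coordinates preserves invariance, and this extends the conclusion to $X^r$.

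Now let $Q$ be an operator as in (S3). It is given by a bounded field of operators $Q(x)$ on $L^2(Y^r)$, indexed by $x\in X^r$. Let $\rho$ be the unitary representation of $G^r$ on $L^2(Y^r)$. Commutation with $U_r$ says that the functions
$$F(x,h)=\langle Q(x)\rho(h)f,\rho(h)f'\rangle$$
are invariant in the sense above. They do not depend on $h$, so $Q(x)$ commutes with $\rho$.

**Proof of (S4).** Apply (S3) to multiplication by the indicator of an $S$-invariant set. The set is $G$-invariant, hence $\mathcal X$-measurable by Proposition 2, and hence trivial. So $S$ is ergodic.

Let $\mathcal C$ be invariant and $\sigma$-finite. Let $\lambda$ be the measure on pairs $((x,y),(x',y'))$ that are conditionally independent copies over $\mathcal C$. It is invariant under $S\times S$ and has marginals $m$. The function $x-x'$ is also invariant.

Fix $k\in\mathbb Z$, and let
$$E=\{x\in X_0,\ x'-k\in X_0,\ x-x'\notin\mathbb Z\}.$$
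On $E$, the expansion of $x-x'+k$ has infinitely many digits $+1$, and $x$ has a $1$ at each of their positions.

For a set $I$ of $r$ positions, let $E_I$ be the invariant event that this expansion exists and its first $r$ digits $+1$ occupy $I$. The first marginal of $\lambda|_{E_I}$ is invariant and at most $m$. By ergodicity it equals $c_Im$, and $\sum_Ic_I\le1$. For $Y'\subseteq Y$ of finite measure,
$$\lambda(E\cap\{y\in Y'\})\le\sum_Ic_I\,2^{-r}\nu(Y')\le2^{-r}\nu(Y').$$
Letting $r\to\infty$ gives $\lambda(E)=0$. Since $k$ is arbitrary and $\lambda$ is invariant, $x-x'\in\mathbb Z$ almost everywhere.

The conditional law of $x$ given $\mathcal C$ is thus carried by one coset of $\mathbb Z$. Let $\hat x$ be the least of its atoms of maximal mass. Then $\hat x$ is $\mathcal C$-measurable and $\hat x\circ S=\hat x+1$. By ergodicity $\hat x-x$ is constant, so $x$ is $\mathcal C$-measurable. ∎

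## Appendix D: Proof of Theorem 2

We use the following facts about Poisson processes [29, Chs. 4, 12, 18]. Put $\nabla_zF(\omega)=F(\omega+\delta_z)-F(\omega)$.

- $L^2(\Omega)=\bigoplus_{r\ge0}H_r$, where $H_r$ consists of the multiple integrals $I_r(f)$ of symmetric kernels $f\in L^2(Z^r)$. Up to a constant, $I_r$ is an isometry. Measure-preserving maps of $Z$ act diagonally on kernels.
- $L^2(\mathcal C_*)$ consists of the functions whose kernels are $\mathcal C^{\otimes r}$-measurable.
- The first kernel of $F$ is $z\mapsto\mathbb E\,\nabla_zF$, and $\nabla_zI_r(f)=rI_{r-1}(f(z,\cdot))$.
- For $m(D)<\infty$, the product $N(D)I_r(f)$ is square integrable. Its component in $H_r$ has kernel $\big(m(D)+\sum_i\mathbf 1_D(z_i)\big)f$.
- Mecke's formula holds: $\mathbb E\int\psi(z,\omega)\,\omega(dz)=\int\mathbb E\,\psi(z,\omega+\delta_z)\,m(dz)$ for $\psi\ge0$.

By the second fact and Proposition 2, $\mathcal G_a\subseteq\mathcal G_b$ if and only if $a\le b$. Now let $\mathcal G$ be a nontrivial factor of $S_*$, and let $P$ be conditional expectation onto it. We must show that $\mathcal G=\mathcal G_a$ for some $a$. By (S2), $P$ preserves every $H_r$.

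**Step 1: The factor contains point counts.** Let
$$V=\{h\in L^2(Z):I_1(h)\text{ is }\mathcal G\text{-measurable}\}.$$
The first kernel of every $F\in L^2(\mathcal G)$ lies in $V$.

Suppose $V=0$, and choose a nonzero real $F\in H_r\cap L^2(\mathcal G)$ with $r\ge1$. The first kernels of the indicators $\mathbf 1\{F\le q\}$, $q\in\mathbb Q$, vanish. So $F+\nabla_zF$ has the same law as $F$ for almost every $z$. But $\nabla_zF\in H_{r-1}$ is orthogonal to $F$. Hence $\nabla_zF=0$ and $F=0$, a contradiction. Thus $V\ne0$.

For real $h\in V$, the first kernel of $e^{iI_1(h)}$ is $e^{ih}-1$ times $\mathbb Ee^{iI_1(h)}$, and this expectation is nonzero. So $e^{ih}-1\in V$. By Fourier inversion, $V$ contains $\varphi(h_1,\dots,h_k)$ whenever $h_1,\dots,h_k\in V$ are real and $\varphi$ is smooth with compact support in $\mathbb R^k\setminus\{0\}$.

Let $\mathcal C$ be the $\sigma$-algebra generated by $V$. It is $S$-invariant. It is $\sigma$-finite, because the supports of the elements of $V$ cover $Z$ by ergodicity. The functions just described are dense in $L^2(\mathcal C)$. Hence $V=L^2(\mathcal C)$ and $\mathcal C_*\subseteq\mathcal G$.

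**Step 2: Identifying $\mathcal C$.** By (S4), $\mathcal C\supseteq\mathcal X$. Conditional expectation onto $\mathcal C$ therefore satisfies the hypotheses of (S3), so $\mathcal C$ is $G$-invariant.

Apply Theorem 1 with $W=X$. Invariance under $S$ gives $b(x+1)=b(x)$, so $b$ is a constant $a$. Thus $\mathcal C=\mathcal X\otimes\mathcal F_a$. Since $\mathcal C$ is $\sigma$-finite and $\nu$ is infinite, $a\neq0$.

**Step 3: Moving the points separately.** For measurable $\gamma:X\to G$, write $\gamma(x,y)=(x,\gamma(x)y)$, and let $\gamma_*$ be the induced map of $\Omega$. We claim that $\gamma_*$ preserves $\mathcal G$.

Let $P_r$ be the action of $P$ on kernels of order $r$. For $D\in\mathcal C$ of finite measure, $P$ commutes with multiplication by $N(D)$. So $P_r$ commutes with multiplication by $\sum_i\mathbf 1_D(z_i)$. Letting $D$ increase to $D'\times Y$, we see that it commutes with multiplication by $\sum_i\mathbf 1_{D'}(x_i)$ for every measurable $D'\subseteq X$. These functions generate the symmetric $\sigma$-algebra of $X^r$.

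The coordinates $x_i$ are almost everywhere distinct. Hence $P_r$ extends uniquely to an operator on $L^2(Z^r)$ that commutes with $L^\infty(X^r)$ and with permutations of the coordinates. By uniqueness, the extension commutes with $U_r$. By (S3), it commutes with $G^r$, and therefore with $(\gamma(x_1),\dots,\gamma(x_r))$. So $P$ commutes with $\gamma_*$, as claimed.

**Step 4: The factor contains nothing else.** On $Z\times\Omega$, let $\mathcal H$ be generated by $\mathcal C$ in the coordinate $z$ and by the functions $F(\omega+\delta_z)$ with $F$ measurable for $\mathcal G$. By Mecke's formula this is well defined modulo null sets. By Step 3, $\mathcal H$ is invariant under every map $(z,\omega)\mapsto(\gamma z,\gamma_*\omega)$.

Fix $g\in G$, and take refining finite partitions of $X$ that separate points. For a part $D$, let $\gamma_D$ equal $g$ on $D$ and the identity elsewhere. For the $n$th partition, define
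$$\theta_n(z,\omega)=(gz,(\gamma_D)_*\omega)\quad\text{when }x\in D.$$
This map preserves the measure. It preserves $\mathcal H$, because $x$ is $\mathcal H$-measurable.

As $D$ shrinks to a point, $\gamma_D$ tends strongly to the identity on $L^2(Z)$. Hence $(\gamma_D)_*$ does so on $L^2(\Omega)$. So $\theta_n$ tends strongly to $(z,\omega)\mapsto(gz,\omega)$, and $\mathcal H$ is invariant under this map. It is then also invariant under $(z,\omega)\mapsto(z,g_*\omega)$.

Apply Theorem 1 with $W=X\times\Omega$. The resulting map satisfies $b(x,g_*\omega)=b(x,\omega)$ for all $g\in G$. The group $G$ is ergodic on $\Omega$. Indeed, an invariant kernel $f$ of positive order gives an invariant integrable function $z\mapsto\|f(z,\cdot)\|^2$, and this vanishes because $G$ is ergodic on the infinite measure space $Y$. Hence $b=b(x)$.

Suppose that $c\in C$ and $c\le b(x)$ on a set $E\subseteq X$ of finite positive measure. Put $D=E\times\{y_{o_0}^c=0\}$. By Theorem 1, $D\times\Omega\in\mathcal H$. So $\mathbf 1_D(z)=\psi(z,\omega+\delta_z)$ almost everywhere, for some $\mathcal C\otimes\mathcal G$-measurable indicator $\psi$. Mecke's formula, applied to $|\mathbf 1_D-\psi|$, gives
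$$N(D)=\int\psi(z,\omega)\,\omega(dz)\quad\text{almost surely.}$$
The right side is $\mathcal G$-measurable, by a monotone class argument using $\mathcal C_*\subseteq\mathcal G$. Hence $\mathbf 1_D\in V$ and $D\in\mathcal C$. By Proposition 2, $c\le a$. We conclude that $b\le a$ almost everywhere.

Finally, let $I_r(f)$ be $\mathcal G$-measurable. By assertion 2 of Theorem 1, $\nabla_zI_r(f)$ depends on $y$ only through $\mathcal F_a$. So $f$ is $\mathcal C$-measurable in its first variable, and by symmetry in all of them. Therefore $\mathcal G=\mathcal C_*=\mathcal G_a$.

**Step 5: The source.** By (S1), the powers of every $U_r$ with $r\ge1$ tend weakly to zero. So $S_*$ is mixing.

For $a,b\neq0$, choose sets $D\in\mathcal X\otimes\mathcal F_a$ and $D'\in\mathcal X\otimes\mathcal F_b$ of finite measure with $m(D\cap D')>0$. The covariance of $N(D)$ and $N(D')$ is $m(D\cap D')$. So no two nontrivial factors of $S_*$ are independent.

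By Sinai's theorem [25], an ergodic transformation of positive entropy has every Bernoulli shift of sufficiently small entropy as a factor. In particular it has a product of two nontrivial Bernoulli shifts as a factor. Hence $S_*$ has entropy zero.

By Krieger's theorem, $S_*$ has a generating partition into two sets. The corresponding binary process is the required source. ∎
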